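# LIMITS OF CERTIFICATION IN DISTRIBUTIONALLY ROBUST AVERAGE-REWARD REINFORCEMENT LEARNING

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the exact structural conditions for robust average-reward control are hard to check even very coarsely. For rectangular $f$-divergence balls, one radius marks the loss of weak communication, and another marks the failure of the constant-gain Bellman equation for some reward. For KL balls and every fixed $\varepsilon>0$, it is NP-hard to distinguish MDPs with both radii at most $\varepsilon$ from MDPs with both radii infinite. This holds for known, communicating MDPs with two actions. We then measure each radius by the probability mass that can be deleted from a row. Under the Exponential Time Hypothesis, neither radius has a polynomial-time $S^{c/\log\log S}$-approximation, where $S$ is the number of states and $c>0$ is absolute. We give a deterministic polynomial-time $4\sqrt S$-approximation of the weak-communication radius, whereas the known common-core criterion can lose a factor $S/2$. Finally, learning does not require certification. When transitions cannot be created, the budget is below the Bellman radius, and instance parameters are bounded, we attain $\widetilde O(\sqrt T)$ policy regret using polynomially many arithmetic operations and one-step worst-case expectations.

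## 1 Introduction

A robust MDP evaluates a policy under the least favorable kernel near a nominal model $P$ (Iyengar, 2005; Nilim & El Ghaoui, 2005). Under the average-reward criterion, most guarantees need a structural hypothesis on the whole ambiguity set
$$\mathcal U^P(\delta):=\{Q: D_f(Q_{s,a}\|P_{s,a})\le\delta\ \text{ for all }(s,a)\},$$
because removing a few unlikely transitions can disconnect the state space.

Anonymous (2027), called the source paper below, made these hypotheses exact through three radii $\delta_f^*(P)\le\delta_f^\dagger(P)\le\delta_f^{\rm bell}(P)$. Below the first, the undeletable transitions alone form a weakly communicating graph. Below the second, every ambiguity kernel is weakly communicating. Below the third, the robust Bellman equation has a constant-gain solution for every reward.

The first radius is computable in polynomial time. The other two are minima over exponentially many pairs of sets. The same pairs appear in BellReady, the certificate that the source's $\widetilde O(\sqrt T)$ learner checks in each episode. The source leaves open whether this certificate and its optimistic planning step can be implemented efficiently.

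We study how far these computational aspects can be improved. Our contributions are:

- We prove that it is NP-hard to distinguish two extremes. In one, deleting an arbitrarily small fixed mass per row produces a Bellman obstruction. In the other, every kernel supported on the nominal transitions is weakly communicating. The same construction gives almost-polynomial inapproximability of both radii under the Exponential Time Hypothesis (ETH).
- We classify both decision problems for every fixed divergence and budget. For divergences that permit deletion but not creation, BellReady has no polynomial-time implementation unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
- We approximate $\delta_f^\dagger$ within a factor $4\sqrt S$ in units of deleted mass, for any number of actions.
- We match the source's regret bound on its parameter-bounded no-creation families without any certificate. The learner runs in polynomial time whenever one-step worst-case expectations can be approximated in polynomial time.

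## 2 Related Work

Wang & Si (2025) derive constant-gain Bellman equations from communication conditions. Yang et al. (2026) obtain minimax sample complexity under a unichain assumption on the ambiguity set. Lu et al. (2026) give checkable radius conditions for divergence balls by preserving the entire nominal support, which places them below $\delta_f^*$. Sublinear policy regret for KL balls is also obtained in arXiv:2612.48973, under a quantitative support condition.

Some hardness of the exact problems is to be expected. Deciding whether a game is ergodic is coNP-complete (Yang & Zhao, 2004; Akian et al., 2015). Checking the unichain condition (Tsitsiklis, 2007) and finding satisfactory graph partitions (Bazgan et al., 2006) are also hard. These results do not separate an adversary who deletes very little from one who deletes almost everything. We know of no earlier approximation guarantee or gap hardness for the two radii. The closest algorithmic work is the $O(\sqrt n)$-approximation of min–max undirected cut problems by Charikar et al. (2017). It also separates heavy from light edges, but it rounds a linear program and involves no choice of actions.

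Our reduction uses the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), the sum-check protocol (Lund et al., 1992), and hashing to detect large sets (Goldwasser & Sipser, 1986). Folding several claims into one polynomial evaluation is standard in proof systems (Goldwasser et al., 2015; Kothapalli & Setty, 2024). The link between such protocols and stochastic control goes back to Papadimitriou (1985). Our learner adapts the source's Bellman completion and the sorting step of UCRL2 (Jaksch et al., 2010).

## 3 Preliminaries

Let $P$ have state set $\mathcal S$ of size $S\ge2$ and action set $\mathcal A$ of size $A$. In computational problems, $P$ is an explicit table of rationals. Rewards lie in $[0,1]$. As in the source, $f$ is lower semicontinuous, convex, finite on $(0,\infty)$, and strictly convex at $1$ with $f(1)=0$. The budget satisfies $0<\delta<\infty$. Write
$$\sigma(p,v):=\min\{\tilde p^\top v: D_f(\tilde p\|p)\le\delta\}.$$
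The robust Bellman equation is $g+h(s)=\max_a\{r(s,a)+\sigma(P_{s,a},h)\}$, with $g\in\mathbb R$.

For nonempty $U\subseteq\mathcal S$, define the exit masses
$$\operatorname{out}(U):=\max_{s\in U}\max_a P(U^c\mid s,a),\qquad \operatorname{out}_{\rm pol}(U):=\max_{s\in U}\min_a P(U^c\mid s,a).$$
Call $U$ *closable* if $\operatorname{out}_{\rm pol}(U)=0$. With $I,J$ ranging over disjoint nonempty sets and $\min\varnothing=\infty$, put
$$q^\dagger(P):=\min_{I,J}\max\{\operatorname{out}(I),\operatorname{out}_{\rm pol}(J)\},\qquad q^{\rm bell}(P):=\min_{I,J:\ J\text{ closable}}\operatorname{out}(I).$$
Then $q^\dagger\le\min\{1,q^{\rm bell}\}$. The kernel $P$ is weakly communicating exactly when $q^\dagger>0$, or equivalently $q^{\rm bell}>0$. This can be tested in polynomial time. At the other extreme, $q^\dagger=1$ means that every kernel supported on the nominal transitions is weakly communicating.

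Deleting mass $x$ from a row costs $\theta_f(x):=xf(0)+(1-x)f(1/(1-x))$, with $\theta_f(1):=f(0)+f'(\infty)$. For example, $\theta_f(x)=x$ for total variation and $\theta_f(x)=-\log(1-x)$ for KL. Let $q_\star:=\sup\{x\in[0,1]:\theta_f(x)\le\delta\}$. We use the following facts from Lemma 5 and Theorems 1–3 of the source.

- **(F1)** $q_\star>0$ if and only if $f(0)<\infty$. Also, $q_\star<1$ if and only if $\delta<\theta_f(1)$.
- **(F2)** Every ambiguity kernel is weakly communicating if and only if $q^\dagger>q_\star$. The radius is $\delta_f^\dagger=\theta_f(q^\dagger)$.
- **(F3)** If $f'(\infty)=\infty$, no transition can be created, and the Bellman equation is solvable for every reward if and only if $q^{\rm bell}>q_\star$. The radius is $\delta_f^{\rm bell}=\theta_f(\min\{1,q^{\rm bell}\})$. If $f'(\infty)<\infty$, the equation is always solvable.

## 4 Hardness of two thresholds

For $0<\varepsilon<1$, let $\mathrm{Gap}(\varepsilon)$ be the problem of distinguishing
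$$q^{\rm bell}(P)\le\varepsilon\qquad\text{from}\qquad q^\dagger(P)=1.$$
For KL, the first case makes both radii at most $-\log(1-\varepsilon)$, and the second makes both infinite. Approximating any quantity between $q^\dagger$ and $q^{\rm bell}$ within a factor below $1/\varepsilon$ solves $\mathrm{Gap}(\varepsilon)$.

**Theorem 1.** *There are absolute constants $c_0,C>0$ with the following property. Given a 3-CNF formula of length $n\ge2$ and an integer $k\ge C$, one can construct in time $n^{Ck}$ a communicating two-action kernel $P$ with $2^k\le S\le n^{Ck}$ such that:*

*(i) if the formula is satisfiable, then $q^{\rm bell}(P)\le2^{-c_0k}$;*

*(ii) otherwise, $q^\dagger(P)=1$.*

*Every positive entry of $P$ is at least $S^{-2}$. From any state, uniformly random actions reach any state–action pair in expected time $O(S^3)$.*

In the construction, states are assertions about a hypothetical assignment. The controller cycles through tuples of clauses, announces satisfying values for their variables, and folds each announcement into a short running assertion. Given a satisfying assignment, an honest controller can stay among true assertions forever. A false assertion stays false under every action, except with a small probability that the adversary deletes. If the formula is unsatisfiable, every complete cycle contains many conflicting announcements, and the controller can use them to force entry into that cycle.

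**Corollary 1.** *$\mathrm{Gap}(\varepsilon)$ is NP-hard for every fixed $\varepsilon\in(0,1)$. Under ETH, there is $c>0$ such that neither $q^\dagger$ nor $q^{\rm bell}$ has a polynomial-time $S^{c/\log\log S}$-approximation. Both statements hold for communicating two-action kernels.*

Here ETH asserts that, for some $\eta>0$, 3-SAT on $\nu$ variables cannot be solved in time $O(2^{\eta\nu})$ (Impagliazzo & Paturi, 2001).

Two actions are necessary for the hardness of $\mathrm{Gap}(\varepsilon)$. With one action, $q^\dagger<1$ holds exactly when the support graph has two vertex-disjoint directed cycles, which is decidable in polynomial time (McCuaig, 1993).

**Corollary 2.** *Fix $f$ and $\delta$.*

*(i) Deciding whether every ambiguity kernel is weakly communicating is coNP-hard if $f(0)<\infty$ and $\delta<\theta_f(1)$. Otherwise it takes polynomial time.*

*(ii) Deciding whether the Bellman equation is solvable for every reward is coNP-hard if $f(0)<\infty$ and $f'(\infty)=\infty$. Otherwise it takes polynomial time.*

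*(iii) Suppose $f(0)<\infty$ and $f'(\infty)=\infty$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, BellReady cannot be evaluated in time polynomial in $S$ and the horizon $T$, even on the histories generated by the source's Algorithm 3.*

## 5 Approximating the thresholds

The common-core radius treats edges one at a time and can therefore be very conservative. If every row is uniform, then $\delta_f^*=\theta_f(1/S)$. Yet $q^\dagger\ge1/2$, since one of $I,J$ has at most $S/2$ states. The next theorem replaces this linear loss by a square root.

**Theorem 2.** *A deterministic polynomial-time algorithm finds, for every kernel $P$, disjoint nonempty sets $I,J$ with*
$$\hat q:=\max\{\operatorname{out}(I),\operatorname{out}_{\rm pol}(J)\}\le4\sqrt S\,q^\dagger(P).$$
*Hence $\theta_f(\hat q/(4\sqrt S))\le\delta_f^\dagger(P)\le\theta_f(\hat q)$ for every $f$. In particular, $\mathrm{Gap}(\varepsilon)$ is solvable in polynomial time when $\varepsilon<1/(4\sqrt S)$.*

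The algorithm maintains an almost closed set. It repeatedly discards about $\sqrt S$ states sampled from a single row, each time adding at most $q^\dagger$ to the exit mass. When no sample can be discarded, the remaining part of an optimal $J$ has little internal mass on light edges. Its heavy edges then reveal a separation.

For the Bellman radius we record a simpler bound.

**Proposition 1.** *The value $q^{\rm bell}$ can be approximated within a factor $S-1$ in polynomial time.*

## 6 Certificate-free online learning

Now let $P$ be unknown, with $f'(\infty)=\infty$ and $\delta<\delta_f^{\rm bell}(P)$. The optimal robust gain $g^{\rm rob}$ is then independent of the initial state. The learner knows $r$, $f$, $\delta$, and $T$. In round $t$, it announces a stationary policy $\pi_t$ and follows it for one step under $P$. Writing $g_Q^\pi(s)$ for the average reward of $\pi$ under $Q$ from $s$, its regret is
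$$\mathrm{Reg}(T):=\sum_{t<T}\Big[g^{\rm rob}-\inf_{Q\in\mathcal U^P(\delta)}g_Q^{\pi_t}(S_t)\Big].$$

Let $R$ be the unique closed communicating class of $P$, and let $P_R$ be the restriction to it. A *comparison policy* is a deterministic policy on $R$ with one nominal recurrent class that contains its recurrent classes under all ambiguity kernels. For an integer $B\ge1$, call $(P,r)$ *$B$-regular* if the following hold.

- **(R1)** From any state, uniformly random actions use any given pair in $R\times\mathcal A$ within $B$ rounds in expectation.
- **(R2)** Positive entries of $P_R$ are at least $1/B$, and $q^{\rm bell}(P_R)\ge q_\star+1/B$.
- **(R3)** Let $Q$ be supported on the transitions of $P_R$, with each row within $\ell_1$ distance $1/B$ of the nominal row. Then the optimal discounted robust value with center $Q$ has span at most $B$, for every discount factor.
- **(R4)** Under any comparison policy, the nominal expected hitting time from a state of $R$ to a recurrent state is at most $B$.

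Each no-creation family of the source with parameter $B$ consists of $O_{f,\delta}(B)$-regular instances, by its Lemmas 9 and 11.

**Theorem 3.** *Suppose $f'(\infty)=\infty$, $\delta<\delta_f^{\rm bell}(P)$, and $(P,r)$ is $B$-regular. Put $L:=S+\log(SAT^2)$. If $\sqrt T\ge144B^3L$, then Algorithm 2 satisfies, from every initial state,*
$$\mathbb E\,\mathrm{Reg}(T)=O\big(B^3\sqrt{SATL}+B^2SA\log T\big).$$
*It does not need to know $B$. It uses $\mathrm{poly}(S,A,T)$ arithmetic operations and $\widetilde O(S^2A^2T)$ evaluations of $\sigma$ to accuracy $1/(2T^2)$.*

For KL and $\chi^2$ balls, these evaluations take polynomial time (Iyengar, 2005). The exponent $1/2$ is optimal by the source's Proposition 9.

The theorem is compatible with Corollary 2 because an episode needs only one closable set, a recurrent class of its own policy. Once that set is fixed, a greedy rule finds the completion.

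## 7 Conclusion and limitations

Unless $\mathrm P=\mathrm{NP}$, the two upper radii have no efficiently computable formulas, and for KL even tiny and infinite radii cannot be told apart efficiently. The common-core criterion can nevertheless be improved by a polynomial factor, and square-root regret is attainable without certification.

Our approximation bounds do not match. For $q^\dagger$ they leave the range from $S^{c/\log\log S}$ to $4\sqrt S$, and our upper bound for $q^{\rm bell}$ is linear. The Bellman hardness uses the quantifier over all rewards and makes no claim about a single given reward. Theorem 3 retains the source's dependence on uniform exploration and on comparison-policy hitting times.

## A The hardness construction

### A.1 Conflicting labels

Consider a 3-CNF formula with three distinct variables per clause. Let $E$ be the set of $k$-tuples of clauses and $V$ the set of $k$-tuples of variables. For $x\in V$ and $e\in E$, write $x\sim e$ if $x_i$ occurs in $e_i$ for every $i$. A *label* of $e$ is a string $y\in\{0,1\}^{3k}$ listing one satisfying assignment for each of its $k$ clauses. For $x\sim e$, let $y|_x\in\{0,1\}^k$ list the values given to $x_1,\dots,x_k$ in their respective clauses.

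We use the standard combination of the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998).

**Fact.** *There are a constant $\kappa\in(0,1]$ and a polynomial-time transformation of 3-CNF formulas into formulas of the above form with the following properties. Satisfiable formulas remain satisfiable. If the input is unsatisfiable, then for every $k$, all labels $(y_e)_{e\in E}$, and all strings $(y'_x)_{x\in V}$,*
$$\Pr[y_e|_x=y'_x]\le2^{-\kappa k},$$
*where $e$ is uniform in $E$ and $x$ is uniform subject to $x\sim e$.*

From now on we work with the transformed formula. Identify $\{0,1\}^k$ with the field $\mathbb F$ of order $2^k$, and put $j:=\lfloor\kappa k/2\rfloor$. Let $\mathcal H$ be the family, indexed by $(\alpha,\beta)\in\mathbb F^2$, of maps sending $\xi$ to the first $j$ bits of $\alpha\xi+\beta$. The values of a random member are uniform and pairwise independent.

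**Lemma 1.** *Suppose the formula is unsatisfiable. For any labels $(y_e)_{e\in E}$, there are $x\in V$ and $h\in\mathcal H$ with*
$$\{h(y_e|_x):e\in E,\ x\sim e\}=\{0,1\}^j.$$

*Proof.* Put $Y_x:=\{y_e|_x:x\sim e\}$. If every $Y_x$ had fewer than $2^{\kappa k}$ elements, choosing $y'_x$ uniformly from each nonempty $Y_x$ would contradict the Fact. So some $x$ has $|Y_x|\ge2^{\kappa k}\ge2^{2j}$.

Fix $o\in\{0,1\}^j$ and take a random $h$. The number of elements of $Y_x$ mapped to $o$ has mean $|Y_x|2^{-j}\ge2^j$, and its variance is less than its mean. By Chebyshev's inequality, it is zero with probability less than $2^{-j}$. A union bound over $o$ gives the required $h$. □

### A.2 A kernel with many actions

Index the variables by points of $\{0,1\}^d$, adding unused variables if needed, with $d=O(\log n)$. Put
$$\operatorname{eq}(z,X):=\prod_{i=1}^d\big(z_iX_i+(1-z_i)(1-X_i)\big).$$
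An assignment $w:\{0,1\}^d\to\{0,1\}$ has the multilinear extension $\Phi(z):=\sum_b\operatorname{eq}(z,b)w(b)$ on $\mathbb F^d$.

For $e\in E$, let $b_1,\dots,b_{3k}$ be its variables, in the order used by labels. For $\eta,\lambda\in\mathbb F$ and $z\in\mathbb F^d$, define the multilinear polynomial
$$G(X)=G_{e,\eta,z,\lambda}(X):=\eta\operatorname{eq}(z,X)+\sum_{i=1}^{3k}\lambda^i\operatorname{eq}(b_i,X).$$
It does not depend on $w$, and
$$\sum_{b\in\{0,1\}^d}G(b)\Phi(b)=\eta\Phi(z)+\sum_{i=1}^{3k}\lambda^iw(b_i).\tag{1}$$

Order $E$ cyclically, and write $e^+$ for the successor of $e$. We first allow state-dependent action sets. There is a hub $u$, and **every other state has an action leading to $u$ with probability one**. The remaining actions are listed below. Each state other than $u$ carries an assertion about $w$. Assertions are used only in the analysis, and the transitions do not depend on $w$.

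1. **Checkpoint** $(e,\eta,z,v)$, with $\eta,v\in\mathbb F$ and $z\in\mathbb F^d$. It asserts $\eta\Phi(z)=v$. For each label $y$ of $e$, an action leads to the label state $(e,\eta,z,v,y)$.

2. **Label state** $(e,\eta,z,v,y)$. It asserts $\eta\Phi(z)=v$ and $y_i=w(b_i)$ for all $i\le3k$. Its action draws $\lambda\in\mathbb F$ uniformly and leads to the sum state
$$\big(e,\eta,z,\lambda;\ \varnothing,\ v+\textstyle\sum_i\lambda^iy_i\big).$$

3. **Sum state** $(e,\eta,z,\lambda;\rho,t)$, with $\rho\in\mathbb F^i$, $0\le i\le d$, and $t\in\mathbb F$. It asserts
$$\sum_{b\in\{0,1\}^{d-i}}(G\Phi)(\rho,b)=t.$$
If $i<d$, there is one action for each polynomial $\psi$ of degree at most two with $\psi(0)+\psi(1)=t$. This action draws $\xi\in\mathbb F$ uniformly and replaces $(\rho,t)$ by $((\rho,\xi),\psi(\xi))$. If $i=d$, an action leads to the checkpoint $(e^+,G(\rho),\rho,t)$.

4. **Audit state** $(x,h,o)\in V\times\mathcal H\times\{0,1\}^j$. It asserts $h(w(x_1),\dots,w(x_k))=o$. It has a deterministic action to each label state $(e,\eta,z,v,y)$ with $x\sim e$ and $h(y|_x)=o$.

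5. **Hub** $u$. For each $(x,h)$, an action leads to $(x,h,o)$ with $o$ uniform.

A state–action pair is specified by $O(d)$ field elements and $O(1)$ elements of $E\cup V$. There are therefore $n^{O(k)}$ pairs, and the kernel can be written down in time $n^{O(k)}$. Its probabilities are multiples of $2^{-k}$.

**Lemma 2.** *If the formula is satisfiable, there are disjoint nonempty sets $I\ni u$ and $J$ with $J$ closable and*
$$\operatorname{out}(I)\le\max\{2^{-j},\,3k2^{-k}\}.$$

*Proof.* Fix a satisfying assignment $w$. Let $I$ consist of $u$ and all states whose assertion is false. Let $J$ consist of the true checkpoints, true label states, and true sum states. Actions leading to $u$ stay in $I$. We check the other actions by state type.

A false checkpoint leads only to false label states. At a true checkpoint, the string $(w(b_i))_i$ is a label because $w$ satisfies the formula. Choosing it leads to a true label state.

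By (1), the successor of a label state is true exactly when
$$\big(\eta\Phi(z)-v\big)+\sum_{i=1}^{3k}\lambda^i\big(w(b_i)-y_i\big)=0.$$
At a true label state, this holds for every $\lambda$. At a false one, the left side is a nonzero polynomial in $\lambda$, so it has at most $3k$ roots.

At a sum state with $i<d$, put
$$\psi^*(\xi):=\sum_{b\in\{0,1\}^{d-i-1}}(G\Phi)(\rho,\xi,b).$$
This polynomial has degree at most two. The state is true exactly when $\psi^*(0)+\psi^*(1)=t$, and its successor is true exactly when $\psi(\xi)=\psi^*(\xi)$. At a true state, the action $\psi^*$ is available and has only true successors. At a false state, every available $\psi$ differs from $\psi^*$, so at most two values of $\xi$ give a true successor. A sum state with $i=d$ makes the same assertion as the checkpoint that follows it.

A false audit state leads only to label states with $y|_x\ne(w(x_1),\dots,w(x_k))$, which are false. Finally, exactly one of the $2^j$ successors of each hub action is true. □

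**Lemma 3.** *If the formula is unsatisfiable, there are no disjoint nonempty sets $I,J$ with $\operatorname{out}(I)<1$ and $\operatorname{out}_{\rm pol}(J)<1$.*

*Proof.* Suppose such sets exist. Every action at a state of $I$ has a successor in $I$. Hence $u\in I$, and so $u\notin J$.

Every state of $J$ has a successor in $J$, so $J$ contains an infinite path avoiding $u$. Such a path goes around the cyclic order on $E$ and visits a label state for every $e$. Choose one such state for each $e$, and call its label $y_e$.

Take $x$ and $h$ from Lemma 1. The hub action $(x,h)$ has a successor $(x,h,o)\in I$. Some $e$ satisfies $x\sim e$ and $h(y_e|_x)=o$. This audit state therefore has a deterministic action to the chosen label state of $e$. That label state lies in both $I$ and $J$, a contradiction. □

### A.3 Proof of Theorem 1

List the actions of each state $s$ as $a_1,\dots,a_m$, where $m$ depends on $s$. For $s\ne u$, let $a_1$ be the action leading to $u$. For $u$, insert a new first action, called the jump.

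Replace $s$ by copies $s^1,\dots,s^m$, and call $s^1$ its *head*. At $s^i$, action 1 performs $a_i$, with each successor replaced by its head. Action 2 leads to $s^{i+1}$ if $i<m$ and duplicates action 1 if $i=m$. Let $S$ be the total number of copies, so $2^k\le S\le n^{O(k)}$. The jump moves to a uniformly random copy with probability $1/S$ and otherwise stays at $u^1$.

All positive entries are at least $S^{-2}$. Every trajectory reaches a head within $S$ steps. From there, uniformly random actions can move to $u^1$, jump to a specified copy, and take a specified action. This succeeds within three rounds with probability at least $1/(8S^2)$. Hence the kernel is communicating, with expected hitting times $O(S^3)$.

Suppose the formula is satisfiable, and take $I,J$ from Lemma 2. Let $I'$ contain all copies of states in $I$. For each $s\in J$, choose an action $a_i$ that stays in $J$, and put $s^1,\dots,s^i$ in $J'$. Then $J'$ is closable and disjoint from $I'$. Once $k$ exceeds an absolute constant,
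$$\operatorname{out}(I')\le\max\{2^{-j},\,3k2^{-k},\,1/S\}\le2^{-\kappa k/3}.$$
This proves (i) with $c_0=\kappa/3$.

Now suppose disjoint nonempty sets $I',J'$ satisfy $\operatorname{out}(I')<1$ and $\operatorname{out}_{\rm pol}(J')<1$. Put $I:=\{s:s^1\in I'\}$ and $J:=\{s:s^1\in J'\}$. These sets are disjoint.

At a copy that is not a head, action 1 leads only to heads. Hence $I$ is nonempty. By action 2, $I'$ contains every copy of each state in $I$. Thus $\operatorname{out}(I)<1$ in the kernel of A.2. In particular $u^1\in I'$, so paths inside $J'$ never use the jump.

Following successors inside $J'$ therefore reaches a head, and leads from each head to a head through an original action. Thus $J$ is nonempty and $\operatorname{out}_{\rm pol}(J)<1$. By Lemma 3, the formula is satisfiable. This proves (ii). □

### A.4 Proofs of the corollaries

*Proof of Corollary 1.* For fixed $\varepsilon$, take a constant $k\ge C$ with $2^{-c_0k}\le\varepsilon$.

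For the second statement, start from a formula on $\nu$ variables. After duplicate clauses are removed, its length is $\nu^{O(1)}$. Take $k=\lceil\sqrt\nu\rceil$. Since $S\ge2^k$,
$$\log S=O(k\log\nu)=O(k\log k)=O(k\log\log S).$$
Hence $2^{c_0k}>S^{c/\log\log S}$ for a small absolute constant $c$. A polynomial-time approximation with this ratio would decide satisfiability in time $2^{O(\sqrt\nu\log\nu)}$, contradicting ETH. □

*Proof of Corollary 2.* In the hard cases of (i) and (ii), (F1) gives $0<q_\star<1$. Apply Corollary 1 with $\varepsilon\le q_\star$, together with (F2) and (F3). If $q_\star=0$, the remaining nontrivial questions reduce to nominal weak communication. If $q_\star=1$, the answer to (i) is no. If $f'(\infty)<\infty$, the answer to (ii) is yes.

For (iii), recall that BellReady, defined in equation (23) of the source, makes three requirements on the observed strongly connected component of the current state:

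- (a) its observed graph is closed and weakly communicating;
- (b) the row confidence sets, restricted to observed transitions, are nonempty, and all their members have exactly the observed support;
- (c) for all disjoint nonempty $I,J$ with $J$ closable in the observed graph, some row based in $I$ has exit mass above $q_\star$ throughout its confidence set.

A confidence set based on $N$ samples lies in an $\ell_1$ ball of radius $\widetilde O(\sqrt{S/N})$ around the empirical row. With confidence parameter $1/10$, all these balls contain the true rows with probability at least $9/10$ (Lemma 12 of the source).

Take the kernel of Theorem 1 with a constant $k$ satisfying $2^{-c_0k}\le q_\star$. Simulate the $\lceil\sqrt T\rceil$ uniform exploration rounds of Algorithm 3, with $T$ a sufficiently large polynomial in $S$. By the hitting-time bound, with probability at least $2/3$ every current ball has radius below $S^{-2}/2$ and all balls contain their true rows. On this event the observed graph is the true graph, so (a) and (b) hold on all of $\mathcal S$.

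If the formula is satisfiable, the true rows violate (c). Otherwise, each pair $I,J$ in (c) has a row based in $I$ whose support misses $I$, so (c) holds. One evaluation of BellReady therefore decides 3-SAT with bounded error. □

## B Approximation algorithms

### B.1 Trimming and sampling

Fix a guess $q>0$, and set
$$t:=\lceil\sqrt{S/2}\rceil,\qquad \Lambda:=S/t+2t.$$
We have $\Lambda\le4\sqrt S$. This follows from $\Lambda\le2\sqrt{2S}+2$ when $S\ge3$, and from $\Lambda=4$ when $S=2$. Call a transition *heavy* if its probability exceeds $q$, and *light* if its probability lies in $(0,q]$.

Let $\operatorname{trim}(U)$ be the largest subset of $U$ with $\operatorname{out}\le q$. Let $\operatorname{trim}_{\rm pol}(U)$ be the largest subset of $U$ with $\operatorname{out}_{\rm pol}\le\Lambda q$. Either may be empty. They exist because both conditions are preserved by unions, and they are computed by repeatedly deleting a violating state. For intersecting sets, a union bound gives
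$$\operatorname{out}(U\cap U')\le\operatorname{out}(U)+\operatorname{out}(U').\tag{2}$$

Given a set $W$ and a row $(s,a)$, lay out the light successors in $W$ as consecutive half-open intervals starting at $0$, with lengths equal to their probabilities. For an offset $\tau\in[0,2q)$, the associated *sample* consists of the states whose intervals meet $\tau+2q\mathbb Z$. The sample changes only when $\tau$ crosses an endpoint modulo $2q$. Each row therefore has at most $S+1$ distinct samples, and they can be listed in polynomial time.

**Lemma 4.** *Suppose $P(J^c\mid s,a)\le q$ and the light transitions from $(s,a)$ into $W$ have total mass at least $2qt$. Then some sample has at least $t$ states and is contained in $J\cap W$.*

*Proof.* For every offset, at least $t$ grid points fall in the intervals. No interval contains two of them, so every sample has at least $t$ states. The offsets that select a state outside $J$ have total measure at most $q$, which is less than $2q$. □

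**Algorithm 1: Separate$(q)$**

1. Set $W:=\mathcal S$.
2. While some row has a sample $X\subseteq W$ with $|X|\ge t$ and $U:=\operatorname{trim}(\mathcal S\setminus X)\ne\varnothing$:
   - if $W\cap U=\varnothing$, return $(W,U)$;
   - otherwise, replace $W$ by $W\cap U$.
3. For each nonempty set $U$ among $W$ and the sets $\operatorname{trim}(\mathcal S\setminus\{v\})$, $v\in\mathcal S$, return $(U,\operatorname{trim}_{\rm pol}(U^c))$ if the second set is nonempty.
4. Report failure.

**Lemma 5.** *Algorithm 1 runs in polynomial time. Any returned pair $(I',J')$ is disjoint and satisfies $\operatorname{out}(I')\le\Lambda q$ and $\operatorname{out}_{\rm pol}(J')\le\Lambda q$. If $q\ge q^\dagger(P)$, the algorithm does not fail.*

*Proof.* Each replacement removes at least $t$ states from $W$, so there are at most $S/t$ replacements. By (2), throughout the run,
$$\operatorname{out}(W)\le(S/t)\,q.\tag{3}$$
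Together with $\operatorname{out}_{\rm pol}\le\operatorname{out}$, this proves the first two claims.

Let $q\ge q^\dagger$, and take an optimal pair $I,J$. For each $s\in J$, fix an action $a_s$ with $P(J^c\mid s,a_s)\le q$. Suppose the algorithm reaches step 3. If $J\cap W=\varnothing$, then $J\subseteq\operatorname{trim}_{\rm pol}(W^c)$, so the choice $U=W$ succeeds. Assume therefore that $J\cap W\ne\varnothing$.

For $s\in J$, the light mass from $(s,a_s)$ into $W$ is less than $2qt$. Otherwise Lemma 4 would give a sample $X\subseteq J$ of size at least $t$. Then $\operatorname{trim}(\mathcal S\setminus X)\supseteq I$ would be nonempty, and step 2 would have continued.

Form the directed graph on $J\cap W$ whose edges are the heavy transitions of the rows $(s,a_s)$. Let $K$ be a strongly connected component with no outgoing edge. Every heavy successor of $(s,a_s)$ lies in $J$. So, for $s\in K$, every heavy successor in $W$ lies in $K$. A transition that leaves $K$ must therefore either leave $W$ or be a light transition into $W$. By (3),
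$$\operatorname{out}_{\rm pol}(K)\le(S/t)\,q+2qt=\Lambda q.$$

Choose $v\in K$ and put $U:=\operatorname{trim}(\mathcal S\setminus\{v\})$. This set contains $I$, so it is nonempty. It also contains every heavy successor of each of its states. If it met $K$, it would contain $v$ by strong connectivity. Thus $K\subseteq\operatorname{trim}_{\rm pol}(U^c)$, and step 3 succeeds. □

### B.2 Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Let $\eta$ range over $0$ and the entries of $P$. For each state $s$, let $U(s,\eta)$ be the set reachable from $s$ through transitions of probability greater than $\eta$. Keep those sets whose complement contains a nonempty closable set. This is tested by repeatedly deleting states that have no action staying inside. Output the smallest exit mass among the kept sets, or $\infty$ if none is kept. The output is at least $q^{\rm bell}$.

Suppose $q^{\rm bell}<\infty$. Take an optimal pair $I,J$, a state $s\in I$, and the largest candidate $\eta\le q^{\rm bell}$. A transition of probability greater than $\eta$ has probability greater than $q^{\rm bell}$, so it cannot leave $I$. Hence $U(s,\eta)\subseteq I$ is kept. Its exit mass is at most $(S-1)\eta$. □

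*Proof of Theorem 2.* If $q^\dagger=0$, then $q^{\rm bell}=0$, and the preceding procedure finds an optimal pair. Otherwise, let $D$ be the product of the input denominators. It has polynomial bit length, and $q^\dagger$ is a multiple of $1/D$ in $(0,1]$.

Run a binary search over these multiples, starting with endpoints $0$ and $1$. Move the lower endpoint when Algorithm 1 fails, and the upper endpoint when it succeeds. By Lemma 5, the lower endpoint stays strictly below $q^\dagger$. When the endpoints are adjacent, the upper one is thus at most $q^\dagger$. The pair returned there has value at most $\Lambda q^\dagger$. The radius bounds follow from (F2) and the monotonicity of $\theta_f$. □

## C Online regret without certification

### C.1 Optimism by sorting

For a row with $N\ge1$ samples and empirical distribution $\hat p$, put $\beta(N):=\sqrt{2L/N}$ and
$$\mathcal C:=\{p\in\Delta(\operatorname{supp}\hat p):\|p-\hat p\|_1\le\beta(N)\}.$$
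Given a vector $v$, order $\operatorname{supp}\hat p$ by increasing $v$, breaking ties by index. Obtain $p^+(v)$ from $\hat p$ by moving mass $\beta(N)/2$ to the last state, taking it from the earliest states first. If less mass is available, move all of it.

**Lemma 6.** *The row $p^+(v)$ maximizes $\sigma(p,v)$ over $p\in\mathcal C$.*

*Proof.* Write $p^+=p^+(v)$, which belongs to $\mathcal C$. For $p\in\mathcal C$ and any nonempty final segment $U$ of the order,
$$p(U)\le\min\{1,\hat p(U)+\beta(N)/2\}=p^+(U).$$
The quantile coupling therefore gives a Markov kernel $K$ with $p^+K=p$ that never increases $v$. Let $\tilde p$ attain $\sigma(p^+,v)$. Data processing gives $D_f(\tilde pK\|p)\le\delta$. Hence
$$\sigma(p,v)\le(\tilde pK)^\top v\le\tilde p^\top v=\sigma(p^+,v).\qquad\square$$

**Algorithm 2: Greedy completion**

Play uniformly for $\lceil\sqrt T\rceil$ rounds. Let $\hat R$ be the set reachable from the current state in the observed graph. If a pair in $\hat R\times\mathcal A$ has no sample, or if the trajectory later leaves $\hat R$, play uniformly for all remaining rounds. Otherwise, set $\gamma:=1-1/T$ and repeat the following episode on $\hat R$.

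1. From the current data, form the operator
$$\mathcal Lv(s):=\max_a\{r(s,a)+\gamma\,\sigma(p^+_{s,a}(v),v)\}.$$
Iterate it $\lceil T\log(2T^2)\rceil$ times from $0$, evaluating $\sigma$ to accuracy $1/(2T^2)$. Let $\pi$ be greedy for the result.
2. Choose a recurrent class $J$ of $\pi$ in the observed graph. Set $\bar\pi:=\pi$ on $J$, and put $X:=\hat R\setminus J$.
3. While $X\ne\varnothing$, choose $(s,a)\in X\times\mathcal A$ with the largest empirical probability of leaving $X$. Set $\bar\pi(s):=a$ and remove $s$ from $X$.
4. Extend $\bar\pi$ arbitrarily outside $\hat R$. Announce it until the count of some pair has doubled.

There are at most $1+SA\log_2T$ episodes, which gives the computational claims of Theorem 3.

### C.2 Proof of Theorem 3

*The good event.* Put $n_0:=\lceil8B^2L\rceil$, so that $\beta(n_0)\le1/(2B)$. By (R1) and Markov's inequality, a block of $2B$ uniform rounds uses a given pair of $R\times\mathcal A$ with conditional probability at least $1/2$. The exploration phase contains at least $8n_0$ such blocks. By Hoeffding's inequality, all these pairs receive at least $n_0$ samples, except with probability $SAe^{-n_0}\le1/T$.

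The empirical distribution of $N$ samples satisfies $\Pr[\|\hat p-p\|_1>x]\le2^Se^{-Nx^2/2}$ (Weissman et al., 2003). By a union bound, every sampled row stays within $\beta(N)$ of the truth at all times, except with probability $1/T$.

Call an episode *good* if exploration supplied these samples and all confidence bounds have held up to its start. Goodness is determined at the start of the episode. Rounds after exploration that lie outside good episodes contribute at most $2$ to the expected regret.

Fix a good episode. By (R2), all transitions of $P_R$ were observed during exploration. So $\hat R=R$, and each $P_{s,a}$ with $s\in R$ lies in its confidence set. Write $\beta_{s,a}\le1/(2B)$ for the current radii.

*A Bellman inequality.* By Lemma 6, $\mathcal L$ is a maximum of $\gamma$-contractions, so it has a unique fixed point $v\in[0,T]^R$. Step 1 approximates $v$ within $1/T$, and $\pi$ is greedy for $v$ up to an error $4/T$.

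Put $Q_{s,a}:=p^+_{s,a}(v)$. Then $v$ is the optimal discounted robust value with center $Q$, and $\|Q_{s,a}-P_{s,a}\|_1\le2\beta_{s,a}\le1/B$. By (R3), $v$ has span at most $B$.

Let $\bar g:=(1-\gamma)\max_sv(s)$. Lemma 6 gives $v(s)\ge r(s,a)+\gamma\sigma(P_{s,a},v)$ for every pair, and hence
$$\bar g+v(s)\ge r(s,a)+\sigma(P_{s,a},v).$$
Summing this inequality along trajectories of the ambiguity kernel formed by the minimizing rows gives $g^{\rm rob}\le\bar g$.

Next put $\lambda:=2B\beta_{s,a}\le1$. By (R2), $p':=P_{s,a}+(Q_{s,a}-P_{s,a})/\lambda$ is a probability vector. Joint convexity of $D_f$ makes $\sigma(\cdot,v)$ convex, so
$$\sigma(Q_{s,a},v)\le(1-\lambda)\sigma(P_{s,a},v)+\lambda\sigma(p',v)\le\sigma(P_{s,a},v)+2B^2\beta_{s,a}.$$
The span bound also gives $\gamma\sigma(Q_{s,a},v)\le\sigma(Q_{s,a},v)-\bar g+B/T$. Combining these estimates with approximate greediness, for $a=\pi(s)$ we obtain
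$$g^{\rm rob}+v(s)\le r(s,a)+\sigma(P_{s,a},v)+2B^2\beta_{s,a}+(B+4)/T.\tag{4}$$

*The completion.* The set $J$ is closable and disjoint from every set $X$ in step 3. By (R2), $\operatorname{out}(X)\ge q_\star+1/B$. Empirical exit masses are accurate within $1/(4B)$, so the selected row has true exit mass at least $q_\star+1/(2B)$. The adversary cannot delete this much mass (Lemmas 2 and 5 of the source).

Under $\bar\pi$ and any ambiguity kernel, each state of $R\setminus J$ therefore has a transition to $J$ or to a state removed earlier. Since transitions cannot be created, $J$ cannot be left. All recurrent classes in $R$ thus lie in $J$, and $\bar\pi$ is a comparison policy with nominal recurrent class $J$.

Take any ambiguity kernel and any initial state in $R$. The Cesàro limit of the state distribution under $\bar\pi$ is stationary and supported on $J$, where $\bar\pi=\pi$. Bound $\sigma(P_{s,a},v)$ in (4) by the expectation of $v$ under this kernel, and average with respect to the limit distribution. The terms involving $v$ cancel. Each round of the episode therefore has regret at most
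$$2B^2\beta(N^\circ)+(B+4)/T.\tag{5}$$
Here $N^\circ$ is the smallest count at the start of the episode among the pairs $(s,\pi(s))$ with $s\in J$. Let $s^\circ$ attain it.

*Summation.* Let $n^\circ$ be the number of uses of $(s^\circ,\pi(s^\circ))$ during the episode, and cut the episode after each use. By (R4), each piece has conditional expected length at most $B+1$. At most $n^\circ+1$ pieces are started. Given the history at its start, the episode thus has expected length at most $(B+1)\,\mathbb E[n^\circ+1]$.

For $0\le n\le N$,
$$\frac n{\sqrt N}\le(1+\sqrt2)\big(\sqrt{N+n}-\sqrt N\big).$$
The doubling rule ensures $n^\circ\le N^\circ$. Telescoping for each pair and applying Cauchy–Schwarz gives, on every trajectory,
$$\sum_{\text{good episodes}}n^\circ\beta(N^\circ)\le(1+\sqrt2)\sqrt{2SATL}.$$
Together with (5) and $\beta(N^\circ)\le1/(2B)$, this yields
$$\mathbb E\,\mathrm{Reg}(T)\le\lceil\sqrt T\rceil+B+6+2B^2(B+1)\Big[(1+\sqrt2)\sqrt{2SATL}+\frac{1+SA\log_2T}{2B}\Big],$$
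which is the stated bound. □
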